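# Randomized Language Generation with Replay for Collections of Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In language generation with replay, an adversary may return an algorithm's own outputs to it as examples. Recent work characterized deterministic non-uniform generation in this model and showed that randomness is useless if correctness is required with probability one. We show that allowing an arbitrarily small failure probability δ changes the answer, and we determine the new answer for collections of finite VC dimension.

For such a collection, of any cardinality, achievability of a profile of sample thresholds is governed by intersections of boundedly many languages and limits of languages. A condition on about 1/δ sets at a time is necessary. The same condition on Õ(v²/δ) sets is sufficient, where v bounds the VC dimension and its dual, and this number is optimal up to logarithmic factors. The algorithm uses O(log(2v/δ)) random bits in the whole interaction and tolerates any known finite amount of noise.

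If the collection is also a countable union of closed families, generation is possible for every δ > 0 exactly when, for each language L and each k, the finite intersections of L with k other languages have bounded size. We also show that every fixed ReLU architecture with real weights and rational inputs can be generated under replay with failure probability δ, whereas two hidden units defeat all deterministic algorithms. Finally, deterministic generation under replay has no comparable criterion: it is Σ¹₂-complete already at VC dimension three.

## 1 Introduction

A generative model may later be trained on text that it wrote itself. We ask which collections of languages still allow correct generation when this happens. In the framework of Kleinberg and Mullainathan (2024), an adversary selects a target from a known collection of infinite languages and reveals examples one at a time. The algorithm must eventually produce only target strings that it has not been shown. *Non-uniform generation* asks for this after a number of distinct examples that depends only on the target. It is possible for every countable collection (Li, Raman, and Tewari, 2025; Charikar and Pabbaraju, 2025).

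Racca, Valko, and Sanyal (2026) let the adversary *replay* earlier outputs, and found that this guarantee is then lost. Anonymous (2026) identified the reason. A countable collection can be generated deterministically under replay exactly when, for each language L, one bound holds for all finite sets obtained by intersecting L with finitely many other languages. That paper also characterizes arbitrary collections, through the existence of finite enlargements of all the languages. It proves that one noisy example can make generation impossible, and that almost-sure randomized algorithms are no stronger than deterministic ones.

These results exclude very simple collections, including intervals and their complements on the rational line. They also give no criterion by finite intersections for uncountable collections, such as models with real parameters. We show that, for a broad class of PAC-learnable collections, both difficulties come from requiring failure probability zero.

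### 1.1 Our Results

We allow the algorithm, which knows δ, to fail with probability δ. One wrong output in any round after the target's threshold counts as failure of the entire interaction. A collection is *generatable with high confidence* if such an algorithm exists for every δ > 0. All our results are information-theoretic.

**Characterizing threshold profiles.** A profile d assigns a threshold to each language. Call it *k-admissible* if intersecting any L with k further sets leaves either infinitely many strings or fewer than d(L). The further sets range over pointwise limits of languages with bounded thresholds.

**Informal theorem (Theorem 3.3).** *Every profile achievable with failure probability δ is k-admissible for all k < 1/δ − 1. Conversely, suppose the VC dimension and its dual are at most v. For some k = Õ(v²/δ), every k-admissible profile is achievable with failure probability δ.*

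The thresholds are the same in both directions, and the collection needs no countability or topological assumption. A known number b of noisy strings costs only (k+1)b additional inputs. For fixed v and δ, the cost of noise is therefore linear, and finite noise never destroys generatability.

**Characterizing generation.** The profile theorem gives a criterion that mentions only the original languages.

**Informal theorem (Theorem 4.1).** *Suppose a collection has finite VC dimension and is a countable union of families closed under pointwise limits. It is generatable with high confidence under replay if and only if, for each L and each k, the finite intersections of L with k other languages have bounded size.*

This differs from the deterministic criterion for countable collections by the order of two quantifiers: the bound may now depend on k. For thresholds independent of the target, we obtain a characterization assuming only finite VC dimension (Corollary 4.2).

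**Models with real parameters.** Natural classes satisfy the weaker condition. For a fixed ReLU architecture on ℚⁿ, Õ(δ⁻ⁿ) distinct inputs suffice for all real weights. The exponent is optimal for networks with two hidden units, for which deterministic generation is impossible (Theorem 5.1). A finite threshold also exists for every o-minimal family, provided the inputs range over a countable elementary substructure (Theorem 5.2).

**Deterministic algorithms.** Randomness is needed for a criterion of this kind to exist. Under the hypotheses of Theorem 4.1, deterministic generatability is Σ¹₂-hard even at VC dimension three. Its failure therefore cannot be characterized by a countable configuration with a Borel or coanalytic definition (Section 6).

### 1.2 Other Related Work

The closest work is Anonymous (2026). We use two of its devices: an adversary that always returns the latest output, and an algorithm that permanently saves an uncontaminated sample. Repeating the first input until that sample is available goes back to Racca et al. (2026).

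Without replay, randomized generators have been studied for privacy (Mehrotra et al., 2026; Wang and Ye, 2026) and density (Cai et al., 2026). Wang and Ye treat arbitrary collections with probability-one correctness, and our count of noisy strings resembles their Helly argument. Finite noise was studied by Raman and Raman (2025), Bai, Panigrahi, and Zhang (2026), and Li and Zhang (2026). Li et al. (2025) showed that PAC learnability and uniform generation are incomparable. Here finite VC dimension does not imply generation either, but it limits the possible obstructions.

Combining linear programming duality with nets is the method of Alon and Kleitman (1992), developed for VC classes by Matoušek (2004). It controls one output at a time. To control infinitely many outputs with one random choice, we prove a quantitative form of the shrinking of indiscernible sequences in model theory (see Chernikov and Simon, 2015, Fact 1). Our use of Σ¹₂-completeness to exclude characterizations follows Todorčević and Vidnyánszky (2021), and the reduction is in the spirit of Becker (1987).

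## 2 Preliminaries

Let $U=\{u_1,u_2,\dots\}$ be a countably infinite universe and $\mathcal C$ a nonempty collection of infinite subsets of $U$, called languages. We write $[r]=\{1,\dots,r\}$.

**Generation under replay.** The adversary fixes a target $L\in\mathcal C$. In round $t$ it supplies an input $x_t$, chosen with knowledge of earlier outputs, and the algorithm answers with $o_t$. At *noise level* $b$, there must be a set $E$ of at most $b$ strings such that
$$x_t\in L\cup E\cup\{o_1,\dots,o_{t-1}\}\qquad\text{for all }t.$$
The algorithm knows $b$, and $b=0$ unless stated otherwise. It may use private randomness and need not be computable. Put $S_t=\{x_1,\dots,x_t\}$ and $q_t=|S_t|$.

**Definition 2.1.** For $0<\delta<1$, a profile $d:\mathcal C\to\mathbb N$ is *$\delta$-achievable* if one algorithm satisfies
$$\Pr\big[o_t\in L\setminus S_t\text{ for all }t\text{ with }q_t\ge d(L)\big]\ge1-\delta$$
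for every target $L$ and every valid adversary. The collection is *generatable with high confidence* if, for every $\delta$, some profile is $\delta$-achievable.

We write $\mathcal C_{\le m}=\{L\in\mathcal C:d(L)\le m\}$.

**Finite intersections.** Throughout, lists of sets may contain repetitions. Let $\lambda_k(L)$ be the supremum of the sizes of the finite sets of the form $L\cap H_1\cap\dots\cap H_k$ with $H_i\in\mathcal C$. It is $0$ if there are none. Put $\kappa_0(L)=\sup_k\lambda_k(L)$. Anonymous (2026, Corollary 5.1) proved that a countable collection is deterministically generatable under replay exactly when every $\kappa_0(L)$ is finite.

**Limits.** A set $H\subseteq U$ is a *limit* of a family $\mathcal H$ if, on each finite subset of $U$, it agrees with some member of $\mathcal H$. Limits may be finite sets. The family $\overline{\mathcal H}$ of all limits contains $\mathcal H$ and is compact in $\{0,1\}^U$. We call $\mathcal H$ *closed* if $\mathcal H=\overline{\mathcal H}$, and *σ-closed* if it is a countable union of closed families. Every countable collection is σ-closed.

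**VC dimension.** The VC dimension of $\mathcal H$ is the largest number of strings on which its members realize every membership pattern. The dual VC dimension is the largest number of members on which strings realize every pattern. If the former is $D$, the latter is less than $2^{D+1}$ (Assouad, 1983). Both are witnessed on finitely many strings, so passing to $\overline{\mathcal H}$ changes neither. We let $v\ge1$ denote a common upper bound on the two.

We use the standard theorems on nets (Haussler and Welzl, 1987; Blumer et al., 1989) and approximations (Li, Long, and Srinivasan, 2001).

**Fact 2.2.** *There is an absolute constant $c\ge1$ such that the following holds for $0<\varepsilon\le1/2$, every probability distribution on a finite set, and every system of subsets with VC dimension at most $v$.*

1. *For each integer $k\ge cv\varepsilon^{-1}\log(2/\varepsilon)$, some list of $k$ points meets every set of probability greater than $\varepsilon$.*
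2. *For each integer $r\ge cv\varepsilon^{-2}$, there is a list of $r$ points such that the fraction of entries in each set is within $\varepsilon$ of that set's probability.*

## 3 Characterizing Threshold Profiles

We begin with a collection on which one random choice overcomes the deterministic lower bound.

**Example 3.1.** Let $U=\mathbb Q$, and let $\mathcal C$ consist of the sets $\mathbb Q\cap[a,a']$ and $\mathbb Q\setminus(a,a')$ for rational $a<a'$. Given rationals $s_1<\dots<s_n$ in $[0,1]$ with $n\ge2$, intersecting $[s_1,s_n]$ with the complements of the gaps $(s_i,s_{i+1})$ leaves exactly these $n$ points. Hence $\kappa_0(\mathbb Q\cap[0,1])=\infty$, and deterministic generation is impossible.

A randomized algorithm can repeat $x_1$ until it has $n$ distinct inputs, all of which then lie in the target. It chooses one of the $n-1$ gaps between them uniformly and outputs unseen rationals from that gap forever. An interval target contains every gap, and a deleted interval meets at most one. The failure probability is at most $1/(n-1)$.

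In this example, cutting out a large finite set takes many languages, and each one spoils few of the algorithm's options. The following definition isolates this property.

**Definition 3.2.** A profile $d$ is *$k$-admissible* if, for all $L\in\mathcal C$, $m\in\mathbb N$, and $H_1,\dots,H_k\in\overline{\mathcal C_{\le m}}$, the set $L\cap H_1\cap\dots\cap H_k$ is infinite or has fewer than $d(L)$ elements.

Given $v$ and $\delta$, set
$$\varepsilon=\frac{\delta}{4v+2},\qquad k(v,\delta)=\Big\lceil \frac{cv}{\varepsilon}\log\frac2\varepsilon\Big\rceil=O\Big(\frac{v^2}{\delta}\log\frac{2v}{\delta}\Big),\tag{1}$$
and let $r$ be the least power of two that is at least $cv\varepsilon^{-2}$.

**Theorem 3.3.** *Let $d$ be a profile for a collection $\mathcal C$, and let $0<\delta<1$.*

1. *If $d$ is $\delta$-achievable, then it is $k$-admissible whenever $(k+1)\delta<1$.*
2. *Suppose the VC dimension of $\mathcal C$ and its dual are at most $v$, and $d$ is $k$-admissible for $k=k(v,\delta)$. Then $d$ is $\delta$-achievable. More generally, for each $b\ge0$, the profile $d+(k+1)b$ is $\delta$-achievable at noise level $b$. The algorithm uses $\log_2r=O(\log(2v/\delta))$ fair random bits in total.*

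*In particular, for a collection of finite VC dimension, $d$ is $\delta$-achievable for every $\delta$ if and only if it is $k$-admissible for every $k$.*

Appendix A shows that the range of $k$ in part 1 is exact, and that $k(v,\delta)$ is optimal up to logarithmic factors.

*Proof of necessity in Theorem 3.3.* Suppose $(k+1)\delta<1$ and $H_1,\dots,H_k\in\overline{\mathcal C_{\le m}}$. Assume that $I=L\cap H_1\cap\dots\cap H_k$ contains a set $S$ of size $s=d(L)$. We show that $I$ is infinite.

The adversary presents $S$ and afterwards always returns the latest output. This strategy is valid for every target containing $S$, and the transcript has the same distribution for all such targets. With probability at least $1-\delta$, every output from round $s$ onward is unseen and lies in $L$. On this event, those outputs are pairwise distinct and $q_t=t$ for all $t$.

Fix $i$ and a finite set $F\supseteq S$. Some $H'\in\mathcal C_{\le m}$ agrees with $H_i$ on $F$, and in particular contains $S$. The guarantee for $H'$ gives
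$$\Pr[\,o_t\in F\setminus H_i\text{ for some }t\text{ with }q_t\ge m\,]\le\delta.$$
Letting $F$ increase to $U$ shows that, with probability at least $1-\delta$, all outputs with $q_t\ge m$ lie in $H_i$.

Since $(k+1)\delta<1$, these $k+1$ events hold together on some transcript. That transcript has infinitely many distinct outputs in $I$. □

For sufficiency, we first find a short list of new strings of which every relevant language omits few. The parameters $\varepsilon$, $k=k(v,\delta)$, and $r$ are as above.

**Lemma 3.4.** *Let $\mathcal H$ be closed, with VC dimension and dual VC dimension at most $v$. Suppose any $k$ members have infinite intersection. For every finite $F\subseteq U$, there is a list $w_1,\dots,w_r$ in $U\setminus F$ of which each $H\in\mathcal H$ omits at most $2\varepsilon r$ entries.*

*Proof.* We may assume $\mathcal H$ is nonempty. Let $X_N$ consist of the first $N$ strings of $U\setminus F$. The family has finitely many restrictions to $X_N$, so the finite minimax theorem gives one of two alternatives:

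- (a) A distribution $\mu$ on $X_N$ satisfies $\mu(X_N\setminus H)\le\varepsilon$ for all $H\in\mathcal H$.
- (b) A finitely supported distribution $\nu$ on $\mathcal H$ satisfies $\nu\{H:u\notin H\}>\varepsilon$ for all $u\in X_N$.

Suppose (b) holds for every $N$. The sets $\{H:u\notin H\}$ form a system of VC dimension at most $v$. By Fact 2.2(1), the set
$$Z_N=\{(H_1,\dots,H_k)\in\mathcal H^k: H_1\cap\dots\cap H_k\cap X_N=\varnothing\}$$
is nonempty. The sets $Z_N$ are compact and decreasing, so some tuple belongs to all of them. Its intersection is contained in $F$, contrary to the hypothesis.

Thus (a) holds for some $N$. Applying Fact 2.2(2) to $\mu$ gives the list. □

Sampling from a new list in every round would not suffice. Each round would carry a risk of up to $2\varepsilon$, and this risk need not decrease, since the adversary may never provide another real example. The next lemma selects a subsequence of the lists on which a language's omissions occupy few positions altogether.

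**Lemma 3.5.** *Let $\mathcal H$ have VC dimension at most $v$, and let $w_{i,j}\in U$ for $i\in[r]$ and $j\in\mathbb N$. Put $\pi_H(j)=\{i:w_{i,j}\notin H\}$. There is an infinite $J\subseteq\mathbb N$ such that, for every $H\in\mathcal H$, the function $\pi_H$ takes at most $2v+1$ values on $J$.*

*Proof.* Color each increasing tuple $(j_1,\dots,j_{v+1})$ by the set
$$\{(\pi_H(j_1),\dots,\pi_H(j_{v+1})):H\in\mathcal H\}.$$
There are finitely many colors. By Ramsey's theorem, all increasing tuples from some infinite $J$ have the same color.

Suppose $\pi_H$ takes $2v+2$ values on $J$. Then $J$ contains indices $a_1<b_1<\dots<a_{v+1}<b_{v+1}$ with $\pi_H(a_s)\ne\pi_H(b_s)$ for each $s$. Choose $i_s$ in exactly one of these two sets.

For any $Y\subseteq[v+1]$, we can pick $c_s\in\{a_s,b_s\}$ so that $i_s\in\pi_H(c_s)$ exactly when $s\in Y$. The increasing tuples $(a_s)$ and $(c_s)$ have the same color. Hence some $H'\in\mathcal H$ satisfies $\pi_{H'}(a_s)=\pi_H(c_s)$ for all $s$. This $H'$ omits $w_{i_s,a_s}$ exactly when $s\in Y$. Since $Y$ was arbitrary, these $v+1$ strings are distinct and shattered, a contradiction. □

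*Proof of sufficiency in Theorem 3.3.* Call a finite set $A$ *ready* if some $L_0\in\mathcal C$ satisfies
$$|A\setminus L_0|\le b\qquad\text{and}\qquad|A|\ge d(L_0)+(k+1)b.$$
For each ready $A$, we prepare $r$ sequences of outputs. Define the increasing closed families
$$\mathcal H_j=\{H\in\overline{\mathcal C_{\le j}}:|A\setminus H|\le b\}.$$
Any $k$ members of $\mathcal H_j$, together with $L_0$, share at least $|A|-(k+1)b\ge d(L_0)$ strings. By admissibility, their intersection is infinite. Lemma 3.4 therefore gives strings $w_{1,j},\dots,w_{r,j}$ outside $\{u_1,\dots,u_j\}$ such that
$$|\pi_H(j)|\le2\varepsilon r\qquad\text{for all }H\in\mathcal H_j.\tag{2}$$
Apply Lemma 3.5 to this array and the collection $\mathcal C$, obtaining $J$. The array and $J$ are fixed deterministically for each $A$.

The algorithm outputs $x_1$ until $S_t$ is ready. In the first round in which it is ready, the algorithm saves $A=S_t$ and draws $i$ uniformly from $[r]$. In that round and every later one, it outputs $w_{i,j}$ for the least $j\in J$ with
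$$j\ge q_t\qquad\text{and}\qquad w_{i,j}\notin S_t.$$
Such a $j$ exists, because $S_t\subseteq\{u_1,\dots,u_j\}$ for all large $j$.

Fix a target $L$ and a valid adversary. Up to and including the round in which $A$ is saved, only $x_1$ is available for replay. All inputs in this period therefore lie in $L\cup E$. It follows that $|A\setminus L|\le b$, and that $A$ is saved no later than the round in which $q_t$ reaches $d(L)+(k+1)b$. If no sample is ever saved, this threshold is never reached and there is nothing to prove.

Condition on the interaction up to the draw of $i$. We have $L\in\mathcal H_j$ for every $j\ge d(L)$. By (2) and Lemma 3.5, the set
$$B=\bigcup_{j\in J,\ j\ge d(L)}\pi_L(j)$$
has size at most $(2v+1)\cdot2\varepsilon r=\delta r$. Thus $i\notin B$ with probability at least $1-\delta$. On this event, every output in a round with $q_t\ge d(L)+(k+1)b$ has index $j\ge d(L)$, and so belongs to $L$. It is unseen by construction. □

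## 4 Characterizing Generation with High Confidence

Admissibility refers to limits of languages. For a σ-closed collection, we can choose the thresholds so that all the relevant limits already belong to the collection.

**Theorem 4.1.** *Let $\mathcal C$ be σ-closed and have finite VC dimension. It is generatable with high confidence under replay if and only if $\lambda_k(L)<\infty$ for all $L\in\mathcal C$ and $k\in\mathbb N$.*

*Every $\delta$-achievable profile satisfies $d(L)>\lambda_k(L)$ whenever $(k+1)\delta<1$. If $\mathcal C$ is closed and $\lambda_{k(v,\delta)}$ is finite everywhere, then the profile $\lambda_{k(v,\delta)}+1$ is $\delta$-achievable.*

*Proof.* Any $k$ languages lie in some $\mathcal C_{\le m}$. A $k$-admissible profile therefore satisfies $d(L)>\lambda_k(L)$. Theorem 3.3(1) now gives the lower bound, and hence necessity.

Conversely, write $\mathcal C$ as an increasing union of closed families $\mathcal D_n$, and let $n(L)$ be the least $n$ with $L\in\mathcal D_n$. For $k=k(v,\delta)$, put
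$$d(L)=\max\{n(L),\lambda_k(L)+1\}.$$
Then $\overline{\mathcal C_{\le m}}\subseteq\mathcal D_m\subseteq\mathcal C$, so $d$ is $k$-admissible and Theorem 3.3(2) applies. If $\mathcal C$ is closed, take $\mathcal D_1=\mathcal C$. □

Neither hypothesis can be dropped (Appendix B). Randomness also does not remove every obstruction. The example of Racca et al. (2026) has $\lambda_1(L)=\infty$ for one language, so it admits no failure probability below $1/2$.

For uniform thresholds, no topological hypothesis is needed.

**Corollary 4.2.** *Let $\mathcal C$ have finite VC dimension. It has a constant $\delta$-achievable profile for every $\delta$ if and only if, for every $k$, the finite intersections of $k$ members of $\overline{\mathcal C}$ have bounded size. If $\Lambda_k$ bounds these sizes, the threshold $\Lambda_{k(v,\delta)+1}+1$ suffices.*

*Proof.* The stated constant is $k(v,\delta)$-admissible, which proves sufficiency.

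For necessity, fix $k$. By Theorem 3.3(1), some constant profile $n$ is $k$-admissible. Suppose $H_1,\dots,H_k\in\overline{\mathcal C}$ have finite intersection $I$. Choose $L\in\mathcal C$ agreeing with $H_1$ on $I$. Then $L\cap H_1\cap\dots\cap H_k=I$, so $|I|<n$. □

**Corollary 4.3.** *A collection of finite VC dimension that is generatable with high confidence under replay remains so at every known finite noise level.*

*Proof.* Given $\delta$, let $k=k(v,\delta)$ and choose a profile that is $1/(k+2)$-achievable without noise. It is $k$-admissible by Theorem 3.3(1), so Theorem 3.3(2) applies at every noise level. □

## 5 Collections with Real Parameters

We now verify the condition of Corollary 4.2 for two kinds of model.

### 5.1 Piecewise Linear Models

Let $\mathcal P_{n,h}$ consist of the infinite subsets of $U=\mathbb Q^n$ defined by Boolean combinations of $h$ conditions $\ell(x)>0$, where each $\ell$ is affine with real coefficients.

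This includes every infinite set $\{f\ge0\}$ or $\{f>0\}$ defined by a feedforward ReLU network $f$ with $N$ hidden units, with $h=2^{N+1}$. Indeed, once we fix which earlier units are active, the input to each unit is affine, and so is the output. At most $1+2+\dots+2^N$ affine functions arise.

**Theorem 5.1.** *Fix $n\ge1$ and $h\ge2$. The collection $\mathcal P_{n,h}$ has a constant $\delta$-achievable profile of size $O\big((\delta^{-1}\log(2/\delta))^n\big)$. Every $\delta$-achievable profile has $d(\mathbb Q^n)=\Omega(\delta^{-n})$, and no deterministic algorithm achieves any profile. The implied constants depend only on $n$ and $h$. Both lower bounds hold already for the sets $\{f\ge0\}$ defined by networks with two hidden units.*

*Proof.* The collection has at most $2^{2^h}(m+1)^{(n+1)h}$ restrictions to any $m$ points, so its VC dimension is finite.

Suppose $k$ limits have finite intersection $I$. For distinct $x,y\in I$, choose a rational point $z_{xy}\notin I$ on the segment between them. Replace each limit by a language that agrees with it on $I$ and on all the points $z_{xy}$. These languages use $kh$ affine conditions in total.

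If $x$ and $y$ satisfied the same conditions, convexity would make $z_{xy}$ satisfy exactly those conditions too. It would then belong to all $k$ languages, and hence to $I$. So distinct points of $I$ have distinct patterns. The number of patterns of $kh$ halfspaces in $\mathbb R^n$ is at most $\sum_{i\le n}\binom{kh}{i}\le(kh+1)^n$. Corollary 4.2 and (1) give the upper bound.

For $s\ge2$, the grid $[s]^n$ is the intersection of $ns$ languages. For each coordinate $i$, take the slab $1\le x_i\le s$ and the $s-1$ sets $\{x_i\notin(j,j+1)\}$ with $j\in[s-1]$. Each has the form $\{\pm(|x_i-a|-\rho)\ge0\}$, which needs two hidden units. By Theorem 3.3(1), $d(\mathbb Q^n)>s^n$ whenever $(ns+1)\delta<1$. This proves the lower bound. A deterministically achievable profile would satisfy it for every $\delta$, which is impossible. □

### 5.2 O-minimal Models

An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. We use three known properties of the theory of such a structure.

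- Every formula defines a family of finite VC dimension (Laskowski, 1992).
- For every formula $\chi(x;z)$, its instances that define finite sets define sets of bounded size (van den Dries, 1998, Chapter 3).
- For every formula $\psi(x;y)$, there is a formula $\chi(x;z)$ with the following property. If $M$ is a model, $a$ lies in an elementary extension, and $I\subseteq\psi(M;a)$ is finite, then $I\subseteq\chi(M;e)\subseteq\psi(M;a)$ for some tuple $e$ from $M$ (Chernikov and Simon, 2015, Theorem 11).

Here $\psi(M;a)$ is the set of tuples from $M$ that satisfy $\psi(x;a)$.

**Theorem 5.2.** *Let $M$ be a countable elementary substructure of an o-minimal expansion of the real field, let $U=M^n$, and let $\varphi(x;\theta)$ be a formula. Let $\mathcal C$ be any nonempty collection of infinite sets $\varphi(M;\theta)$ with real parameters $\theta$. For every $\delta$, it has a constant $\delta$-achievable profile.*

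*Proof.* The VC dimension is finite by the first property. Suppose $H_1,\dots,H_k\in\overline{\mathcal C}$ have finite intersection $I$. By the compactness theorem, there are parameters $a_i$ in a common elementary extension with $H_i=\varphi(M;a_i)$.

Apply the third property to $\psi=\bigwedge_{i\le k}\varphi(x;y_i)$. Since $\psi(M;a)=I$, it gives $I=\chi(M;e)$, where $\chi$ depends only on $\varphi$ and $k$. The second property bounds $|I|$, and Corollary 4.2 applies. □

The theorem covers polynomial classifiers of fixed degree on real algebraic inputs. Since the real exponential field is o-minimal (Wilkie, 1996), it also covers fixed architectures with sigmoid or softmax operations, over a corresponding $M$. The outputs lie in $M^n$ and need not be rational.

## 6 Deterministic Generation

Anonymous (2026) gave an uncountable collection on which the criterion $\kappa_0<\infty$ fails to imply deterministic generation. We show that adding further obstructions cannot repair the criterion, even under the hypotheses of Theorem 4.1.

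We describe a closed family $\mathcal K$ by its restrictions to finite sets, and write $\mathcal C(\mathcal K)$ for its infinite members. A property is $\Sigma^1_2$ if it has the form $\exists y\,\forall z\,B$, where $y,z$ range over infinite sequences and $B$ is Borel. The complement of a $\Sigma^1_2$-complete set is not $\Sigma^1_2$ (Kechris, 1995).

**Theorem 6.1.** *The set of closed families $\mathcal K$ for which $\mathcal C(\mathcal K)$ is deterministically non-uniformly generatable under replay is $\Sigma^1_2$-complete. Hardness holds for instances in which $\mathcal C(\mathcal K)$ is σ-closed, has VC dimension at most three, and has $\kappa_0\equiv0$.*

All these instances are generatable with high confidence, by Theorem 4.1.

*Proof.* Generatability says that some algorithm, for every infinite $L\in\mathcal K$, has a threshold that works on all finite valid transcripts. This is a $\Sigma^1_2$ statement.

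For hardness, a *label* is a pair of finite sequences of equal length, the first binary and the second over $\mathbb N$. A *tree* is a nonempty set of labels closed under prefixes. Say that $x\in\{0,1\}^{\mathbb N}$ *escapes* a tree $T$ if there is no $z\in\mathbb N^{\mathbb N}$ with $(x|_n,z|_n)\in T$ for all $n$. By the tree representation of analytic sets, the trees with an escaping sequence form a $\Sigma^1_2$-complete set (Kechris, 1995).

*The universe.* We generate positions, menus, and strings by simultaneous recursion.

- The root is a position, with the empty label.
- A *menu* is a finite set $Q$ of positions such that every infinite binary sequence extends the binary label of some member of $Q$.
- A *string* is a triple $(Q,p,j)$ with $Q$ a menu, $p\in Q$, and $j\in\mathbb N$. It has the label of $p$.
- For each string $w$ and each one-step extension of its label, there is a position with that label and with *predecessor* $w$.

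The set $U$ of strings is countable, and there are infinitely many menus. The *parent* of $(Q,p,j)$ is the predecessor of $p$, if $p$ is not the root. This makes $U$ a forest.

*The collection.* Let $A_Q$ be the set of strings with first coordinate $Q$. A *$T$-path* is a possibly empty chain in the forest that is closed under parents and has all its labels in $T$. Define
$$\mathcal K_T=\{\varnothing\}\cup\{A_Q:Q\text{ a menu}\}\cup\{U\setminus\beta:\beta\text{ a }T\text{-path}\}.$$
The sets $A_Q$ are disjoint, and the $T$-paths form a closed family. Hence $\mathcal K_T$ is closed. Its restrictions to a finite set depend only on which labels of that set belong to $T$, so $T\mapsto\mathcal K_T$ is continuous.

A path has at most one string of each label length, so it meets each $A_Q$ in a finite set. Every intersection of finitely many members of $\mathcal K_T$ is therefore empty or infinite. Thus $\mathcal C(\mathcal K_T)=\mathcal K_T\setminus\{\varnothing\}$ is σ-closed and has $\kappa_0\equiv0$. On four strings, the sets $A_Q$ have at most five restrictions, and so do the paths. The VC dimension is therefore at most three.

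*An escaping sequence gives an algorithm.* Suppose $x$ escapes $T$. The algorithm reads the menu $Q$ of its first input and selects $p\in Q$ whose binary label is a prefix of $x$. It always outputs an unseen string $(Q,p,j)$ with $j\ge q_t$.

For the target $A_Q$, every output is correct. For a target $U\setminus\beta$, only finitely many strings of $\beta$ have a binary label that is a prefix of $x$, since $x$ escapes. Any threshold exceeding their third coordinates works.

*An algorithm gives an escaping sequence.* Suppose a deterministic algorithm achieves $d$, and list the menus without repetition as $Q_1,Q_2,\dots$. In a separate interaction for each $i$, present a set $R_i\subseteq A_{Q_i}$ of size $\max\{i,d(A_{Q_i})\}$. The last output is a string $y_i\in A_{Q_i}\setminus R_i$. Let $Z$ be the set of positions of these outputs.

The set $Z$ meets every menu. Hence the cylinders given by the binary labels of positions outside $Z$ have no finite subfamily covering $\{0,1\}^{\mathbb N}$. By compactness, they miss some sequence $x$. Every position whose binary label is a prefix of $x$ then belongs to $Z$.

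Suppose $(x|_n,z|_n)\in T$ for all $n$. Start at the root. At a position with label $(x|_n,z|_n)$, choose an output $y_i$ having that position. Then move to the position with predecessor $y_i$ and label $(x|_{n+1},z|_{n+1})$. The chosen outputs form an infinite $T$-path $\beta$.

This path avoids every $R_i$, because the sets $A_{Q_i}$ are disjoint and $y_i\notin R_i$. So all the interactions are valid for the target $U\setminus\beta$. For infinitely many $i$, the algorithm makes an error for this target after at least $i$ distinct inputs. This contradicts its finite threshold, so $x$ escapes $T$. □

Suppose deterministic failure on these instances were equivalent to the existence of a countable configuration satisfying a Borel or coanalytic condition. Failure would then be $\Sigma^1_2$, contradicting the theorem. This excludes criteria based on unbounded finite intersections, shattered sets, or infinite trees defined by such conditions.

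## A Sharpness of the Profile Theorem

The inequality in Theorem 3.3(1) cannot be relaxed. Take one common string and $s\ge2$ disjoint infinite blocks, and let each of $s$ languages omit a different block. Choosing a random block shows that the constant profile $1$ is $1/s$-achievable. It is not $(s-1)$-admissible, since the $s$ languages share exactly one string.

The two factors of $v$ in (1) come from Lemmas 3.4 and 3.5. Both are needed.

**Proposition A.1.** *For each integer $a\ge2$ and each $0<\delta\le1/8$, there is a closed collection with $v=O(a\log a)$ for which the constant profile $1$ is $k$-admissible for some $k=\Omega(a^2/\delta)$, but is not $\delta$-achievable.*

*Proof.* Put $N=\lfloor a^2/(4\delta)\rfloor$. The universe consists of a string $*$ and all pairs $(j,I)$ with $j\in\mathbb N$ and $I$ an $a$-element subset of $[N]$. For each $f:\mathbb N\to[N]$ that changes value at most $a-1$ times, include
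$$H_f=\{*\}\cup\{(j,I):f(j)\notin I\}.$$
These functions form a compact set, so the collection is closed. Any $N-a$ languages share a string $(j,I)$ for every $j$. The profile $1$ is therefore $(N-a-1)$-admissible, and $N-a-1\ge N/2$.

The restriction of $H_f$ to $m$ strings is determined by where its changes fall among them and by its at most $a$ values. Each value has at most $ma+1$ distinguishable choices. This gives at most $((m+1)(ma+1))^a$ restrictions. Dually, $m$ functions are simultaneously constant on each of at most $ma$ intervals, and each interval gives at most $(m+1)^a$ patterns. Comparing these counts with $2^m$ shows that both dimensions are $O(a\log a)$.

Suppose the profile $1$ is $\delta$-achievable. Present $*$ and then always replay the latest output, which is valid for every target. With probability at least $1-\delta$ the outputs are distinct, so their first coordinates are unbounded. We can therefore choose $0=t_0<t_1<\dots<t_a$ such that, with probability at least $1-2\delta$, each block $(t_{s-1},t_s]$ contains the first coordinate of an output.

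Choose $f$ independently of the transcript, with independent uniform values on these blocks and with the last value continued forever. Given such a transcript, select one output from each block. The selected outputs are omitted by $H_f$ independently, each with probability $a/N$. The failure probability averaged over $f$ is thus at least
$$(1-2\delta)\big(1-(1-a/N)^a\big)\ge\tfrac34\big(1-e^{-4\delta}\big)\ge\tfrac94\delta>\delta.$$
Some target violates the guarantee. □

## B The Hypotheses of the Generation Theorem

**Proposition B.1.** *There is a countable collection with $\lambda_k(L)\le k$ for all $L$ and $k$, and with no $\delta$-achievable profile for any $\delta<1/2$.*

*Proof.* For each $n\ge2$, take an $n$-element set $R_n$, and an infinite block $Z_{n,I}$ for each $n$-element set $I\subseteq[n^2]$. Let $U$ be the disjoint union of all these sets. The languages are $U$ and
$$H_{n,i}=R_n\cup\bigcup_{I\ni i}Z_{n,I},\qquad i\in[n^2].$$
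Every nonempty finite intersection equals some $R_n$ and requires at least $n+1$ languages. Hence $\lambda_k(L)\le k$.

Suppose $d$ is $\delta$-achievable. For $n\ge d(U)$, present $R_n$ and then always replay the latest output. With probability at least $1-\delta$, there are infinitely many distinct outputs and inputs. On this event, the outputs are eventually correct for at most $n$ of the $n^2$ languages $H_{n,i}$. Some target therefore has failure probability at least $(1-\delta)(1-1/n)$, which exceeds $\delta$ for large $n$. □

**Proposition B.2.** *There is a collection of finite VC dimension with $\kappa_0\equiv0$, and with no $\delta$-achievable profile for any $\delta<1/2$.*

*Proof.* We arrange the columns of Anonymous (2026, Proposition 5.2) in a tree. A node is a finite sequence of finite intervals of $\mathbb N$. The universe is the disjoint union of the columns $A_\sigma=\{\sigma\}\times\mathbb N$ over all nodes $\sigma$. The languages are the columns and, for each infinite sequence $f=(f_1,f_2,\dots)$ of finite intervals,
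$$H_f=U\setminus\{(f|_n,j):n\ge0,\ j\in f_{n+1}\}.$$
Each $H_f$ omits finitely many strings from each column, so $\kappa_0\equiv0$. Its restriction to $m$ strings is determined by the deepest of their nodes lying on $f$, if there is one, and by the restriction of the next interval. There are $O(m^3)$ restrictions in all, so the VC dimension is finite.

Given a $\delta$-achievable profile, build $f$ recursively. At $\sigma=f|_n$, present $\{\sigma\}\times[s]$, where $s=\max\{n,d(A_\sigma)\}$. Since $1-\delta>\delta$, there is a finite $s'$ such that the last output lies in $\{\sigma\}\times(s,s']$ with probability greater than $\delta$. Set $f_{n+1}=(s,s']$.

Each of these samples lies in $H_f$. For $n\ge d(H_f)$, the corresponding interaction violates the guarantee for $H_f$. □
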